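# Six Cumulants and the Sample Complexity of Tempered Stable Laws near the Gaussian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for the classical tempered stable (CTS) distribution has been developed on compact parameter sets. We determine how far such sets can be enlarged towards the Gaussian limit. Six cumulants identify a CTS law globally, and five never do. If the stability index $\alpha$ and the activities $A_\pm=\delta_\pm\lambda_\pm^\alpha$ are bounded away from zero, the Hellinger distance is comparable to the distance between six standardized cumulants, capped at one. No upper bounds on the parameters are needed. If, in addition, the two tails are comparable and the law approaches a normal law, the sample size needed to estimate $2-\alpha$ with small relative error is of order $A_+^4/(2-\alpha)^6$. Above this threshold we find the exact local minimax constant and attain it by solving a cubic equation. For a broad class of tempered stable families with $k\ge3$ parameters and $2k$ moments, consistent estimation from $O(\Delta^{k-2})$ increments of length $\Delta\to\infty$ is impossible.

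***Keywords:*** Tempered stable distributions; Minimax lower bounds; Cumulant matching; Hellinger distance

*2020 Mathematics Subject Classification:* 60E07; 62F12; 62C20

## 1 Introduction

We study how many observations are needed to estimate a tempered stable law that is close to a normal law. The aim is to find the point at which every estimator fails, together with an estimator that works up to that point.

Tempered stable laws arise by damping the large jumps of a stable law (Koponen, 1995; Rosiński, 2007). Our main example is the six-parameter CTS distribution, which contains the CGMY model of Carr et al. (2002). After standardization, it approaches a normal law when returns are aggregated over long periods, when the tempering is strong, or when $\alpha$ tends to two.

Grabchak (2016) proves consistency of the maximum likelihood estimator (MLE). Massing (2023, Theorems 1 and 2) derives asymptotic normality and efficiency of the MLE and of the generalized method of moments with a continuum of conditions (CGMM). His results are pointwise, on the box
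$$\Theta(\varepsilon,M)=[\varepsilon,2-\varepsilon]\times[\varepsilon,M]^4\times[-M,M].$$
His computations use $M=\infty$ and often end in boundary solutions. For cumulant matching in the two-sided model, Küchler and Tappe (2013) and Massing (2023, Theorem 3) obtain only local identification.

The closest lower bounds concern other models. Duval and Hoffmann (2011) and Duval (2014) study the information lost when a compound Poisson process is sampled rarely. Carpentier et al. (2021) bound the total variation distance between the small jumps of a Lévy process and a Gaussian approximation. For Gaussian mixtures, moment matching gives optimal rates (Hardt and Price, 2015), and the Hellinger distance is comparable to a moment distance (Doss et al., 2023). The last result is the model for our Theorem 2. A CTS law, however, has no Gaussian component and no explicit density, and our set of shapes is not compact.

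We add three results. First, we replace local by global identification and solve the cumulant equations explicitly. Second, we show that six cumulants govern the Hellinger distance and the Fisher information uniformly, provided that $\alpha$ and $\delta_\pm\lambda_\pm^\alpha$ stay away from zero. Third, we derive matching lower and upper bounds on the sample size. For example, $\alpha$ can be estimated uniformly consistently on $\Theta(\varepsilon,n^q)$ if $0<q<1/(12-4\varepsilon)$, and by no method if $q>1/(12-4\varepsilon)$.

Section 2 fixes notation and Section 3 describes the estimator. Section 4 states the results, and Section 5 relates them to Massing's simulations. Section 6 lists open questions. The proofs are in the appendix.

## 2 Tempered stable distributions

All laws below have finite variance and a characteristic function
$$\varphi(u)=\exp\Big(iu\mu+\int(e^{iuy}-1-iuy)\,\nu(y)\,dy\Big).$$
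We call such a law *regular* if $|y|\nu(y)$ is nonincreasing in $|y|$ on each half-line and, for some $c>0$, $\nu(y)+\nu(-y)\ge cy^{-1-c}$ on $(0,c)$. A regular law is self-decomposable. It has a smooth density, because $-\log|\varphi(u)|\ge c'\min(u^2,|u|^c)$. Tempering a stable law by any positive, bounded, nonincreasing function that gives finite variance produces a regular law.

The Hellinger distance between densities $f_0,f_1$ is given by $H^2=\int(\sqrt{f_1}-\sqrt{f_0})^2$.

### 2.1 Classical tempered stable distribution

The CTS law has parameter $\theta=(\alpha,\delta_+,\delta_-,\lambda_+,\lambda_-,\mu)$ in $\Theta_0=(0,2)\times(0,\infty)^4\times\mathbb R$. Its Lévy density is $\nu(\pm y)=\delta_\pm y^{-1-\alpha}e^{-\lambda_\pm y}$ for $y>0$. Put
$$s=2-\alpha,\quad a=1/\lambda_+,\quad b=1/\lambda_-,\quad A_\pm=\delta_\pm\lambda_\pm^\alpha,\quad v_+=\Gamma(s)A_+a^2,\quad v_-=\Gamma(s)A_-b^2 .$$
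The *activities* $A_\pm$ do not depend on the unit of measurement. Aggregation over $\Delta$ periods multiplies them by $\Delta$. With $(s)_j=s(s+1)\cdots(s+j-1)$, the cumulants are $\kappa_1=\mu$ and
$$\kappa_{j+2}=(s)_j\big(v_+a^j+v_-(-b)^j\big),\qquad j\ge0. \tag{1}$$
We write
$$\kappa(\theta)=(\kappa_1,\dots,\kappa_6),\qquad \sigma^2=\kappa_2,\qquad \gamma=\kappa_4/\sigma^4,\qquad \ell=\max(a,b)/\sigma .$$

For each $s\in(0,2)$ there is one symmetric CTS law with given $\mu$, $\sigma$ and excess kurtosis $\gamma>0$. By (1), it satisfies
$$a^2=\frac{\gamma\sigma^2}{s(s+1)},\qquad A_\pm=\frac{s(s+1)}{2\gamma\Gamma(s)},\qquad \frac{\kappa_6}{\sigma^6}=\gamma^2R(s),\qquad R(s):=\frac{(s+2)(s+3)}{s(s+1)}. \tag{2}$$

### 2.2 The parameter set

Fix $\varepsilon\in(0,1/4]$ and let
$$\Theta_\varepsilon=\{\theta\in\Theta_0:\ \alpha\ge\varepsilon,\ A_+\ge\varepsilon,\ A_-\ge\varepsilon\}.$$
This set is invariant under affine changes of the data, and $\Theta(\varepsilon,M)\subset\Theta_{\varepsilon^3}$ for every $M$. We call $\theta$ *balanced* if $a/b$ and $A_+/A_-$ lie in $[\varepsilon,1/\varepsilon]$. Constants in $\lesssim$ and $\asymp$ depend only on $\varepsilon$.

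On $\Theta_\varepsilon$, (1) gives
$$\ell\lesssim1,\qquad \varepsilon\ell^4\le\gamma\le6\ell^2,\qquad |\kappa_m|/\sigma^m\le(m-1)!\,\ell^{m-2}\quad(m\ge2). \tag{3}$$
Thus each standardized moment is bounded on $\Theta_\varepsilon$, and it converges to the corresponding normal moment as $\gamma\to0$. Finally, define
$$|x|_\sigma^2=\sum_{m=1}^6\frac{x_m^2}{m!\,\sigma^{2m}},\qquad d(\theta,\theta')=|\kappa(\theta')-\kappa(\theta)|_{\max(\sigma,\sigma')}.$$

## 3 Estimation Methods

Our lower bounds apply to all estimators. For the upper bounds we use cumulant matching.

Given a vector $\kappa\in\mathbb R^6$ with $\kappa_2>0$, let
$$S=\{s\in(0,2):\ (s+1)\kappa_3^2<s\kappa_2\kappa_4,\ \ (s+1)\kappa_3\kappa_5<(s+2)\kappa_4^2\}.$$
This is an interval, possibly empty. For $s\in S$ put
$$K(s)=\frac{(s+3)\big[s(s+1)\kappa_2\kappa_5^2-2(s+1)(s+2)\kappa_3\kappa_4\kappa_5+(s+2)^2\kappa_4^3\big]}{(s+1)(s+2)\big[s\kappa_2\kappa_4-(s+1)\kappa_3^2\big]}.$$
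Theorem 1 reduces the six cumulant equations to $K(s)=\kappa_6$, which has degree at most three. The reduction adapts the moment-matrix method of Lindsay (1989).

Let $\hat\kappa$ be the cumulants of the empirical distribution of $n\ge2$ i.i.d. observations, and let $\hat\sigma^2=\hat\kappa_2$. If $\kappa(\theta)=\hat\kappa$ has a solution in $\Theta_\varepsilon$, we call it $\hat\theta_n$. Otherwise $\hat\theta_n$ is any measurable choice in $\Theta_\varepsilon$ that minimizes $|\kappa(\theta)-\hat\kappa|_{\hat\sigma}$ to within $1/n$.

## 4 Asymptotic results

Three quantities appear in the results:
$$D=s(s+1)(v_+a^4+v_-b^4)+2s(s+3)ab\,(v_+a^2+v_-b^2)+(s+2)(s+3)\sigma^2a^2b^2,$$
$$V=\frac{720\,\sigma^{12}}{D^2},\qquad N=\frac{V}{s^2}.$$
For balanced $\theta\in\Theta_\varepsilon$ we have $D\asymp\sigma^2a^4$ and $\sigma^2/a^2\asymp A_+/s$. Therefore
$$V\asymp\ell^{-8}\asymp\frac{A_+^4}{(2-\alpha)^4},\qquad N\asymp\frac{A_+^4}{(2-\alpha)^6}. \tag{4}$$

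We begin with identification.

**Theorem 1.** *Given $\kappa_1,\dots,\kappa_5$ with $\kappa_2>0$, the CTS laws with these cumulants are in one-to-one correspondence with $s\in S$. Along this curve, $\kappa_6=K(s)$ and $d\kappa_6/d\alpha=D>0$. Consequently $\theta\mapsto\kappa(\theta)$ is a diffeomorphism of $\Theta_0$ onto an open set, while the first five cumulants do not determine $\alpha$ at any point.*

This supplies the identification and rank conditions of Newey and McFadden (1994, Theorems 2.6 and 3.4). Hence Massing's generalized method of cumulants is consistent and asymptotically normal at interior points of $\Theta(\varepsilon,M)$, given at least six conditions and a positive definite limiting weight matrix.

The next theorem is the basis for the minimax results.

**Theorem 2.**

*(a) For all $\theta,\theta'\in\Theta_\varepsilon$, $\ H(\theta,\theta')\asymp\min\{1,d(\theta,\theta')\}$.*

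*(b) Uniformly over distinct $\theta,\theta'\in\Theta_\varepsilon$, we have $2H(\theta,\theta')/d(\theta,\theta')\to1$ as $\gamma(\theta)+d(\theta,\theta')\to0$.*

The two parameter vectors need not be close in (b). Only their cumulants must be.

**Corollary 1.** *Let $I_\theta$ be the Fisher information and $G=\partial\kappa/\partial\theta$. For $\theta\in\Theta_\varepsilon$ and $h\ne0$,*
$$h^{\mathsf T}I_\theta h\asymp|Gh|_\sigma^2,\qquad (I_\theta^{-1})_{\alpha\alpha}\asymp V.$$
*In both relations, the ratio of the two sides tends to one uniformly as $\gamma\to0$.*

We can now say how large the parameter set may be.

**Theorem 3.**

*(a) $\sup_{\theta\in\Theta_\varepsilon}\mathbb E_\theta H^2(\hat\theta_n,\theta)\lesssim1/n$.*

*(b) For $B\ge1$, let $\mathcal C_B=\{\theta\in\Theta_\varepsilon:\alpha\le2-\varepsilon,\ A_\pm\le B\}$. Then*
$$\inf_{T_n}\sup_{\theta\in\mathcal C_B}\mathbb E_\theta(T_n-\alpha)^2\asymp\min\{1,B^4/n\},$$
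*and $\hat\alpha_n$ attains this order.*

*(c) The minimax mean squared error for $\alpha$ on $\Theta(\varepsilon,n^q)$ tends to zero if $0<q<1/(12-4\varepsilon)$. It stays bounded away from zero if $q>1/(12-4\varepsilon)$.*

Thus the choice $M=\infty$ still allows the distribution to be estimated at the parametric rate, but it rules out uniformly consistent estimation of the index. The next theorem gives the exact constant and also allows $\alpha\to2$.

**Theorem 4.** *Let $\theta_n\in\Theta_{2\varepsilon}$ be balanced, with $\gamma(\theta_n)\to0$. Write $\alpha_n,V_n,N_n$ for the values at $\theta_n$.*

*(a) If $n=O(N_n)$, there are $\theta_n'\in\Theta_\varepsilon$ with the same first five cumulants as $\theta_n$ such that no estimator satisfies $(2-T_n)/(2-\alpha)\to1$ in probability along both sequences.*

*(b) Let $n=o(N_n)$ and let $\theta_n$ be symmetric. For any $\alpha_n'\in[\varepsilon,\alpha_n]$ there are $\theta'_n\in\Theta_\varepsilon$ with index $\alpha'_n$ such that the total variation distance between the laws of the two samples tends to zero.*

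*(c) If $n/N_n\to\infty$, then $\hat\theta_n$ estimates $2-\alpha$, $A_\pm$ and $\lambda_\pm$ with relative error $O_P(\sqrt{N_n/n})$, and*
$$\sqrt{n/V_n}\,(\hat\alpha_n-\alpha_n)\xrightarrow{\mathcal L}\mathcal N(0,1).$$
*For every estimator $T_n$ and every $t>0$,*
$$\liminf_{n\to\infty}\ \frac n{V_n}\sup_\theta\mathbb E_\theta(T_n-\alpha)^2\ge\frac{t^2}{t^2+\pi^2}.$$
*The supremum is over those $\theta\in\Theta_\varepsilon$ that share their first five cumulants with $\theta_n$ and satisfy $|\alpha-\alpha_n|\le t\sqrt{V_n/n}$.*

In case (b) with $\alpha_n>1$, no test can even decide whether the associated Lévy process has finite variation.

The fourth power in (4) reflects the number of parameters. It cannot be avoided by choosing another tempering function within the following class.

**Theorem 5.** *Let $k\ge3$ and let $U\subset\mathbb R^k$ be nonempty and open. Let $P_\vartheta$, $\vartheta\in U$, be regular laws with finite moments of order $2k$, whose first $k$ cumulants are continuous in $\vartheta$. We observe $n$ independent draws from the convolution power $P_\vartheta^{*\Delta}$, where $\Delta=\Delta_n\to\infty$ is known.*

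*(a) If $n=O(\Delta^{k-2})$, no estimator of $\vartheta$ is consistent at every point of $U$.*

*(b) If $n/\Delta^{k-2}\to\infty$ and the first $k$ cumulants determine $\vartheta$, cumulant matching is consistent at every point of $U$.*

**Corollary 2.** *The threshold for consistent estimation from increments of length $\Delta\to\infty$ is $n\asymp\Delta$ for the tempered stable subordinator and $n\asymp\Delta^4$ for the CTS family. It is $n\asymp\Delta^5$ for the CTS family with separate indices $\alpha_\pm$. For the normal tempered stable family, consistent estimation is impossible if $n=O(\Delta^4)$.*

## 5 The Monte Carlo design revisited

At the threshold, the cumulant equations fail to have a solution with positive probability. Let $\Phi$ be the standard normal distribution function.

**Proposition 1.** *Let $\theta_n$ be symmetric with fixed index $\alpha=2-s$, and suppose that $n\gamma(\theta_n)^4\to\tau\in(0,\infty)$. The probability that $\kappa(\theta)=\hat\kappa$ has no solution in $\Theta_0$ tends to*
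$$\Phi\Big(-\big(R(s)-\tfrac{10}3\big)\sqrt{\tau/720}\Big).$$

The failure occurs at the end $\alpha=0$ of the curve in Theorem 1, even when the true index is far from zero.

Massing (2023, Table 2) simulates $CTS(1.5,1,1,1,1,0)$. There $\sigma^2=2\sqrt\pi$, $\gamma\approx0.21$ and $D=13\sigma^2$, so $V\approx673$. For $n=1000$ this gives $\sqrt{V/n}\approx0.82$, and the formula of Proposition 1 gives $0.33$. These numbers evaluate limit formulas and are not proved finite-sample bounds.

His root mean squared errors for $\alpha$ are $0.716$ for the MLE and $1.113$ for six cumulants, which are of the predicted size. His value for the CGMM is $0.157$. Our results suggest that this accuracy would not persist along the curve (2).

## 6 Conclusions and Future Work

For balanced CTS laws near the Gaussian limit, with index and activities bounded away from zero, the sixth cumulant determines how well $\alpha$ can be estimated. Cumulant matching attains the resulting bound, including its constant. We have not shown that the MLE or the CGMM does so. The exact threshold for strongly unbalanced laws and a matching upper bound for the normal tempered stable family also remain open.

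## References

Bobkov, S. G. (preprint). Fisher-type information involving higher order derivatives.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2014). Fisher information and the central limit theorem. *Probab. Theory Related Fields* 159, 1–59.

Carpentier, A., Duval, C. and Mariucci, E. (2021). Total variation distance for discretely observed Lévy processes: a Gaussian approximation of the small jumps. *Ann. Inst. Henri Poincaré Probab. Stat.* 57, 901–939.

Carr, P., Geman, H., Madan, D. B. and Yor, M. (2002). The fine structure of asset returns: an empirical investigation. *J. Business* 75, 305–332.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 62–95.

Duval, C. (2014). When is it no longer possible to estimate a compound Poisson process? *Electron. J. Stat.* 8, 274–301.

Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. *Electron. J. Stat.* 5, 2004–2030.

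Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Grabchak, M. (2016). On the consistency of the MLE for Ornstein–Uhlenbeck and other selfdecomposable processes. *Stat. Inference Stoch. Process.* 19, 29–50.

Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *Proc. 47th ACM STOC*, 753–760.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems*. Interscience.

Koponen, I. (1995). Analytic approach to the problem of convergence of truncated Lévy flights towards the Gaussian stochastic process. *Phys. Rev. E* 52, 1197–1199.

Küchler, U. and Tappe, S. (2013). Tempered stable distributions and processes. *Stochastic Process. Appl.* 123, 4256–4293.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17, 722–740.

Massing, T. (2023). Parametric estimation of tempered stable laws. arXiv:2303.07060.

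Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4, 2111–2245.

Rosiński, J. (2007). Tempering stable processes. *Stochastic Process. Appl.* 117, 677–707.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6, 523–531.

## A Appendix: Proofs

**Proof of Theorem 1.** Fix $s$ and put $m_j=\kappa_{j+2}/(s)_j$. By (1), we seek a positive measure with two atoms $a>0>-b$ and moments $m_0,\dots,m_3$.

A two-atom measure with these moments exists if and only if $m_0m_2>m_1^2$. It is then unique and depends smoothly on the moments. Its atoms are the roots of
$$(m_0m_2-m_1^2)y^2-(m_0m_3-m_1m_2)y+(m_1m_3-m_2^2).$$
They have opposite signs if and only if $m_1m_3<m_2^2$. These two inequalities say that $s\in S$. Hence $(s,\kappa_1,\dots,\kappa_5)$ are global smooth coordinates on $\Theta_0$. For a two-atom measure, $\det(m_{i+j})_{i,j=0}^2=0$, which rearranges to $\kappa_6=K(s)$.

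At a given parameter value, write $Q(y)=(y-a)^2(y+b)^2=\sum_{j=0}^4c_jy^j$. Since $Q$ and its derivative vanish at both atoms, $\sum_jc_j\,dm_j=0$. Moreover,
$$dm_j=\frac{d\kappa_{j+2}}{(s)_j}+m_jh_j\,d\alpha,\qquad h_j=\sum_{i=0}^{j-1}\frac1{s+i}=\int_0^1u^{s-1}\frac{1-u^j}{1-u}\,du .$$
Therefore
$$-\sum_jc_jm_jh_j=\int_0^1u^{s-1}(1-u)\big[v_+a^2(ua+b)^2+v_-b^2(ub+a)^2\big]du=\frac D{(s)_4}.$$
We obtain
$$D\,d\alpha=d\kappa_6+\sum_{j=0}^3c_j\frac{(s)_4}{(s)_j}\,d\kappa_{j+2},\qquad |c_j|\frac{(s)_4}{(s)_j}\lesssim(\ell\sigma)^{4-j}. \tag{5}$$
In particular, $K'(s)=-D<0$ on the interval $S$. So $\theta\mapsto\kappa(\theta)$ is injective and has a nonsingular derivative. ∎

Theorem 2 needs three lemmas. The first two bound the Hellinger distance without any pointwise lower bound on a density. Write
$$\|q\|_f^2=\int\frac{q^2}{f},\qquad (\mathcal J_\rho q)(x)=\int\big(q(x-y)-q(x)\big)\rho(y)\,dy,$$
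with $0/0=0$. Convolution inequalities for $\|f^{(m)}\|_f$ are studied by Bobkov (preprint).

**Lemma 1.** *Consider a regular law with density $f$. Let $k\ge2$, $L\ge\int|\varphi|^{1/(3k+3)}$ and $\int\min(1,|y|)|\rho(y)|\,dy<\infty$. Then, for $0\le m\le k$,*
$$\|f^{(m)}\|_f\le L^m,\qquad\|\mathcal J_\rho f^{(m)}\|_f\le L^m\Big((k+1)\int\rho^2/\nu\Big)^{1/2}.$$

*Proof.* Write $f=g^{*(k+1)}$ and $g=p^{*3}$. Self-decomposable laws are unimodal (Yamazato, 1978), so $p$ has total variation $2\max p\le L/\pi$. Bobkov et al. (2014) show that the convolution of three densities of total variation at most $t$ has Fisher information at most $3t^2/2$. Thus $\|g'\|_g\le L$.

The Cauchy–Schwarz inequality gives
$$\|q_1*q_2\|_{g_1*g_2}\le\|q_1\|_{g_1}\|q_2\|_{g_2}.$$
Placing one derivative on each of $m$ factors $g$ proves the first bound. At least one factor remains, so for the second bound it suffices to show that $\|\mathcal J_\rho g\|_g^2\le(k+1)\int\rho^2/\nu$.

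By truncation and Fatou's lemma we may assume that $\rho$ is integrable. Let $Y$ have density $g$. Its jumps form a Poisson process $\Pi$ of intensity $\nu/(k+1)$. The variable
$$\xi=(k+1)\sum_{y\in\Pi}\frac{\rho(y)}{\nu(y)}-\int\rho$$
has mean zero and variance $(k+1)\int\rho^2/\nu$. For bounded $h$, Mecke's formula gives
$$\mathbb E[h(Y)\xi]=\int\mathbb E[h(Y+y)-h(Y)]\,\rho(y)\,dy.$$
Hence $(\mathcal J_\rho g/g)(Y)=\mathbb E[\xi\mid Y]$, and Jensen's inequality completes the proof. ∎

**Lemma 2.** *Let $P_0,P_1$ be regular laws with finite moments of order $2k$, where $k\ge2$. Put*
$$\eta_m=\kappa_m(P_1)-\kappa_m(P_0),\qquad L=\int\max(|\varphi_0|,|\varphi_1|)^{1/(3k+3)},\qquad E=\int y^{2k}\frac{(\nu_1-\nu_0)^2}{\nu_0+\nu_1}\,dy.$$
*Let $f_t$ be the density obtained by interpolating the means and the Lévy densities linearly. Then $\|f_t^{(m)}\|_{f_t}\le L^m$ for $m\le k$, and*
$$H(P_0,P_1)\le\frac12\int_0^1\Big\|\sum_{m=1}^k\frac{(-1)^m\eta_m}{m!}f_t^{(m)}\Big\|_{f_t}dt+\pi\sqrt{k+1}\,L^k\sqrt E. \tag{6}$$

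*Proof.* The interpolated laws are regular and $|\varphi_t|\le\max(|\varphi_0|,|\varphi_1|)$, so Lemma 1 applies to them. Put $w=\nu_1-\nu_0$, $\bar\nu=\nu_0+\nu_1$ and
$$\rho(\pm y)=\frac{(\pm1)^k}{(k-1)!}\int_y^\infty(z-y)^{k-1}w(\pm z)\,dz,\qquad y>0.$$
This function is integrable. Taylor's formula gives
$$\partial_t\log\varphi_t(u)=\sum_{m=1}^k\frac{\eta_m(iu)^m}{m!}+(iu)^k\int(e^{iuy}-1)\rho(y)\,dy.$$
By Fourier inversion,
$$\partial_tf_t=\sum_{m=1}^k\frac{(-1)^m\eta_m}{m!}f_t^{(m)}+(-1)^k\mathcal J_\rho f_t^{(k)}.$$

Since $\bar\nu$ is nonincreasing on $(0,\infty)$,
$$\frac{|\rho(y)|}{\sqrt{\bar\nu(y)}}\le\int_y^\infty\frac{z^k|w(z)|}{\sqrt{\bar\nu(z)}}\,\frac{dz}z,\qquad y>0,$$
and likewise on the negative half-line. Hardy's inequality $\int_0^\infty(\int_y^\infty h(z)\,dz/z)^2dy\le4\int_0^\infty h^2$ yields $\int\rho^2/\bar\nu\le4E$. As $\nu_t\ge t(1-t)\bar\nu$, Lemma 1 gives
$$\|\mathcal J_\rho f_t^{(k)}\|_{f_t}\le2L^k\sqrt{\frac{(k+1)E}{t(1-t)}}.$$
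Finally, Minkowski's inequality gives $H\le\frac12\int_0^1\|\partial_tf_t\|_{f_t}\,dt$, and (6) follows. ∎

The third lemma controls the remaining terms by six cumulants. It is a quantitative form of the classical sign-change argument (Karlin and Studden, 1966). For $\theta,\theta'\in\Theta_\varepsilon$ put
$$\tau_\pm=\min\big\{1,\ |\alpha-\alpha'|+|\log(A'_\pm/A_\pm)|+|\log(\lambda'_\pm/\lambda_\pm)|\big\}.$$

**Lemma 3.** *Let $\theta,\theta'\in\Theta_\varepsilon$ with $\max(\sigma,\sigma')=1$, and put $d=d(\theta,\theta')$. Then*
$$\tau_+(A_++0)a^6+\tau_+A_+'a'^6+\tau_-A_-b^6+\tau_-A_-'b'^6\lesssim d. \tag{7}$$
*With the notation of Lemma 2 for $k=7$, we also have $|\eta_7|+\sqrt E\lesssim\max(\ell,\ell')\,d$.*

*Proof.* Let $\nu,\nu'$ be the two Lévy densities. On each half-line, $\log(\nu'/\nu)$ is a linear combination of $1$, $\log|y|$ and $|y|$. It is convex or concave, so it changes sign at most twice.

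If $\alpha\ne\alpha'$, then $\nu'-\nu$ has the same sign immediately to the left and to the right of zero. If $\alpha=\alpha'$, there is at most one sign change on each half-line and one at zero. In either case there are at most four sign changes on $\mathbb R$.

Choose a polynomial $P(y)=\sum_{j\le4}p_jy^j$ with $\sum p_j^2=1$ and $P\cdot(\nu'-\nu)\ge0$. Then
$$\int|P(y)|\,y^2\,|\nu'-\nu|\,dy=\sum_{j=0}^4p_j\eta_{j+2}\lesssim d. \tag{8}$$

On the positive half-line substitute $y=az$. Then $\nu(y)\,dy=A_+z^{-1-\alpha}e^{-z}dz$ and $\nu'/\nu=e^{r(z)}$, where
$$r(z)=\log\frac{A'_+}{A_+}+\alpha'\log\frac{a'}a+(\alpha-\alpha')\log z+\Big(1-\frac a{a'}\Big)z.$$
Let $\|r\|$ be the Euclidean norm of its coefficients in the basis $1,\log z,z$. From this formula, $\min(1,\|r\|)\asymp\tau_+$. If $r\ne0$, then
$$|e^{r}-1|\ge\tfrac12\min(1,|r|)\gtrsim\tau_+\min(1,|r|/\|r\|).$$

The coefficient vector of $z\mapsto P(az)$ has norm at least $\min(1,a)^4\gtrsim a^4$, by (3). The integral $\int_1^2|\tilde P|\min(1,|\tilde r|)\,dz$ is positive and continuous as $\tilde P$ and $\tilde r$ range over the two unit spheres of coefficients. By compactness it is bounded below.

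Restricting (8) to $y\in[a,2a]$ therefore gives $\tau_+A_+a^6\lesssim d$. Exchanging the two laws, and then the two half-lines, proves (7).

If $\tau_+=1$, we use $|\nu'-\nu|\le\nu+\nu'$. If $\tau_+<1$, then $a\asymp a'$ and
$$|\nu'-\nu|\le|r|(\nu+\nu')\lesssim\tau_+(1+z+|\log z|)(\nu+\nu').$$
In both cases,
$$\int_0^\infty y^7|\nu'-\nu|\lesssim\tau_+(A_+a^7+A'_+a'^7),\qquad\int_0^\infty y^{14}\frac{(\nu'-\nu)^2}{\nu+\nu'}\lesssim\tau_+^2(A_+a^{14}+A_+'a'^{14}).$$
Since $A_+\le A_+^2/\varepsilon$, and likewise for $A_+'$, (7) bounds these by constant multiples of $\max(a,a')\,d$ and its square, respectively. The negative half-line is treated in the same way. Finally, $\max(a,a',b,b')\le\max(\ell,\ell')$. ∎

**Proof of Theorem 2.** We first show that, for $\theta\in\Theta_\varepsilon$ with $\sigma=1$,
$$-\log|\varphi_\theta(u)|\gtrsim\min(u^2,|u|^\varepsilon). \tag{9}$$
By symmetry assume $v_+\ge1/2$. Then $A_+a^2/s=v_+/\Gamma(1+s)\ge1/4$, and
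$$-\log|\varphi_\theta(u)|\gtrsim u^2\int_0^{\min(a,1/|u|)}y^2\nu(y)\,dy\gtrsim u^2\,\frac{A_+a^2}s\min\{1,(a|u|)^{-s}\}.$$
Now (9) follows from $a\lesssim1$ and $s\le2-\varepsilon$.

For the rest of the proof, normalize so that $\max(\sigma,\sigma')=1$ and $\mu=0$.

(a) If $d\le1/4$, then $\sigma\asymp\sigma'\asymp1$, and (9) gives $L\lesssim1$. Lemmas 2 and 3 with $k=7$ give $H\lesssim d$. For larger $d$, use $H\le\sqrt2$.

For the converse, every polynomial $T$ satisfies
$$|\mathbb E_{\theta'}T-\mathbb E_\theta T|\le H\big(\sqrt{\mathbb E_\theta T^2}+\sqrt{\mathbb E_{\theta'}T^2}\big). \tag{10}$$
If $|\mu'|>1$, the choice $T(x)=x-\mu'/2$ gives $H\ge1/\sqrt5$. Otherwise both laws have bounded moments up to order twelve, by (3). Taking $T(x)=x^m$ shows that their first six moments differ by $O(H)$. Cumulants are polynomials in the moments, so $d\lesssim H$.

(b) Take any sequence of pairs with $\gamma(\theta)+d\to0$. Then $\gamma(\theta')\to0$, and $\ell,\ell'\to0$ by (3). By Lemma 3, the seventh term and the remainder in (6) are $o(d)$.

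Along any sequence of $t\in[0,1]$, the interpolated law converges to the standard normal law. By (9), $f_t$ and each of its derivatives converge uniformly to their normal counterparts.

To control the tails, let $\mu_t$ be the mean of $f_t$. Differentiating $\varphi_t$ in $u$ gives $(x-\mu_t)f_t=\mathcal J_{y\nu_t}f_t$. Hence
$$(x-\mu_t)f_t^{(m)}=\mathcal J_{y\nu_t}f_t^{(m)}-mf_t^{(m-1)}.$$
Since $\int(y\nu_t)^2/\nu_t\le1$, Lemma 1 gives $\|(x-\mu_t)f_t^{(m)}\|_{f_t}\lesssim1$ for $1\le m\le6$. The region $|x-\mu_t|>z$ therefore contributes $O(z^{-2})$ to $\|f_t^{(m)}\|^2_{f_t}$. Consequently, uniformly in $t$,
$$\int\frac{f_t^{(j)}f_t^{(m)}}{f_t}\longrightarrow m!\,\mathbf 1\{j=m\},\qquad1\le j,m\le6.$$
Now (6) gives $2H\le(1+o(1))d$.

For the lower bound, let $He_m$ be the monic Hermite polynomials. Their generating function is $e^{zx-z^2/2}$. It follows that $(\mathbb E He_m)_{1\le m\le6}$ is a polynomial function of $\kappa$ whose Jacobian at $(0,1,0,0,0,0)$ is the identity. For $T=\sum_{m=1}^6\eta_mHe_m/m!$, the three quantities
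$$\mathbb E_{\theta'}T-\mathbb E_\theta T,\qquad \mathbb E_\theta T^2,\qquad \mathbb E_{\theta'}T^2$$
are therefore all $(1+o(1))d^2$. By (10), $2H\ge(1-o(1))d$. ∎

**Proof of Corollary 1.** The Lévy–Khintchine formula and (9) show that $\theta\mapsto\varphi_\theta$ is continuously differentiable into the Schwartz space. The same then holds for $\theta\mapsto f_\theta$. By Fatou's lemma,
$$h^{\mathsf T}I_\theta h\le\liminf_{t\to0}4H^2(\theta,\theta+th)/t^2.$$
Theorem 2, with $\varepsilon/2$ in place of $\varepsilon$, gives the upper bounds.

For the lower bounds, standardize and use the Cramér–Rao inequality $(\partial_h\mathbb E_\theta T)^2\le\mathbb E_\theta T^2\cdot h^{\mathsf T}I_\theta h$. The choices $T=x^m$ give the order, and $T=\sum_m(Gh)_mHe_m/m!$ gives the constant.

Inverting the quadratic forms compares $(I_\theta^{-1})_{\alpha\alpha}$ with $\sum_mm!\,\sigma^{2m}(\partial\alpha/\partial\kappa_m)^2$. By (5), this sum lies between $V$ and $V(1+C\ell^2)$. ∎

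The remaining lower bounds use Le Cam's two-point method. Samples of size $n$ from two laws have Hellinger affinity $(1-H^2/2)^n$. If this stays away from zero, no test separates the laws consistently. The triangle and Cauchy–Schwarz inequalities also give
$$\sqrt{\mathbb E_\theta(T_n-\alpha)^2}+\sqrt{\mathbb E_{\theta'}(T_n-\alpha')^2}\ge|\alpha-\alpha'|\,(1-H^2/2)^n. \tag{11}$$

**Proof of Theorem 3.** (a) Standardize the true law. Let $Z$ be the largest absolute error among the first six sample moments. By (3), $\mathbb EZ^2\lesssim1/n$.

If $Z$ is below a small constant, then $\hat\sigma\asymp1$ and $|\hat\kappa-\kappa(\theta)|_{\hat\sigma}\lesssim Z$. The definition of $\hat\theta_n$ then gives $d(\hat\theta_n,\theta)\lesssim Z+1/n$. Thus $\min\{1,d(\hat\theta_n,\theta)\}\lesssim Z+1/n$ in all cases, and
$$\mathbb E_\theta\min\{1,d(\hat\theta_n,\theta)^2\}\lesssim1/n. \tag{12}$$
Theorem 2(a) completes this part.

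(b) Let $\theta\in\mathcal C_B$ and, by symmetry, $v_+\ge\sigma^2/2$. Then
$$A_+a^6/\sigma^6\ge(8A_+^2\Gamma(s)^3)^{-1}\gtrsim B^{-2}.$$
If $d(\hat\theta_n,\theta)\le1/4$, the two variances are comparable, and (7) gives $|\hat\alpha_n-\alpha|\lesssim B^2d(\hat\theta_n,\theta)$. Since $|\hat\alpha_n-\alpha|\le2$ always, (12) gives the upper bound.

For the lower bound, take the symmetric law with $s=1$ and $A_\pm=B/2$. Move along (2) to $s'=1+\zeta$, where $\zeta=c\min(1,B^2/\sqrt n)$. For small $c$, both laws lie in $\mathcal C_B$, and
$$H\lesssim d=\gamma^2|R(s')-R(s)|/\sqrt{720}\lesssim\zeta/B^2\le c/\sqrt n.$$
Apply (11).

(c) Put $M=n^q$. On the box, $\varepsilon^3\le A_\pm\le M^{3-\varepsilon}$. The first claim follows from (b) with $\varepsilon^3$ in place of $\varepsilon$.

For the second, choose $\zeta\in(0,1/4)$ with $4q(1-2\zeta)(3-\varepsilon)>1$. Take the centered symmetric law with $s=\varepsilon$ and $\delta_\pm=\lambda_\pm=M^{1-2\zeta}$, and move along (2) to $s'=\varepsilon+\zeta$. Then $\lambda'_\pm\asymp\lambda_\pm$ and $\delta'_\pm\asymp\delta_\pm\lambda_\pm^\zeta\le M^{1-\zeta}$. So both laws lie in the box for large $n$. Moreover $nH^2\lesssim nA_+^{-4}\to0$, and (11) applies. ∎

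For Theorem 4 we invert the cumulant map on a ball of the right size.

**Lemma 4.** *There is $c>0$, depending only on $\varepsilon$, with the following property. Let $\theta\in\Theta_{2\varepsilon}$ be balanced, and let $x\in\mathbb R^6$ satisfy $r:=|x-\kappa(\theta)|_\sigma\le c/\sqrt N$. Then $x=\kappa(\theta')$ for some $\theta'\in\Theta_\varepsilon$. The logarithms of $s$, $A_\pm$, $\lambda_\pm$ and $D$ change by $O(\sqrt N r)$, and*
$$\alpha'-\alpha=\frac{x_6-\kappa_6}D+O\big((\ell+\sqrt Nr)\sqrt V\,r\big). \tag{13}$$

*Proof.* Suppose first that such a $\theta'$ exists. Since $N\gtrsim1$, we have $d\le r\le1/4$ for small $c$. By (7) and (4),
$$\tau_\pm\lesssim rA_+^2/s^3\asymp\sqrt Nr.$$
This controls $\alpha$, $\log A_\pm$ and $\log\lambda_\pm$. The identity $s=\Gamma(1+s)(A_+a^2+A_-b^2)/\sigma^2$ then controls $\log s$. The formula for $D$, a sum of positive terms, controls $\log D$. For small $c$, these bounds confine $\theta'$ to a compact subset of the interior of $\Theta_\varepsilon$, which depends on $\theta$.

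Now consider the segment from $\kappa(\theta)$ to $x$. The set of its points that lie in $\kappa(\Theta_\varepsilon)$ is closed by this compactness. It is relatively open by Theorem 1. Hence it is the whole segment. Integrating (5) along the segment gives (13). ∎

**Proof of Theorem 4.** By (3) and (4), $\ell\to0$ and $N_n\to\infty$.

(a) In Lemma 4, change only the sixth cumulant, with $r=c'/\sqrt{N_n}$ for a small fixed $c'$. By (13), $|\alpha'_n-\alpha_n|\ge c's_n/2$ for large $n$. Also $H\to0$ and $nH^2\lesssim n/N_n=O(1)$, so the affinity stays away from zero. An estimator with the stated property would give a consistent test, which is impossible.

(b) Move along (2). The activity there increases with $s$, since its logarithmic derivative exceeds $\frac12+\frac13-\Gamma'(2)/\Gamma(2)>0$. Hence $\theta'_n\in\Theta_\varepsilon$. As $R$ is positive and decreasing,
$$d\le\gamma^2R(s_n)=(s_n)_4\,\ell^4\asymp N_n^{-1/2}.$$
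The total variation distance between the samples is at most $\sqrt n\,H\lesssim\sqrt{n/N_n}\to0$.

(c) All standardized moments converge to the normal ones. Apply Lyapunov's central limit theorem to the sample means of $He_1,\dots,He_6$. The delta method, with the identity Jacobian found in the proof of Theorem 2, gives
$$\big(\sqrt n\,(\hat\kappa_m-\kappa_m)/\sigma^m\big)_{m\le6}\xrightarrow{\mathcal L}\mathcal N\big(0,\operatorname{diag}(1!,\dots,6!)\big). \tag{14}$$
With probability tending to one, Lemma 4 applies to $x=\hat\kappa$, with $r=O_P(n^{-1/2})$. It gives the relative errors, and (13) gives the normal limit.

By Lemma 4, for large $n$ the curve of Theorem 1 covers $|\alpha-\alpha_n|\le t\sqrt{V_n/n}$ within $\Theta_\varepsilon$. On this arc, $\sigma$ and $\gamma$ are constant and $D=(1+o(1))D(\theta_n)$. By Corollary 1, the Fisher information for $\alpha$ along the arc is $(1+o(1))/V_n$, uniformly.

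The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the average sample information plus the information of the prior. The squared-cosine prior on the arc has information $\pi^2n/(t^2V_n)$. This gives the stated bound. ∎

**Proof of Theorem 5.** (a) Consider two fixed regular laws with finite moments of order $2k$ and the same first $k-1$ cumulants. For their $\Delta$-th convolution powers, Lemma 2 applies with $\eta_k=O(\Delta)$, $E=O(\Delta)$ and $L=O(\Delta^{-1/2})$. Hence
$$H^2=O(\Delta^{2-k}). \tag{15}$$
Take any $(k-1)$-sphere in $U$. By the Borsuk–Ulam theorem, the continuous map $(\kappa_1,\dots,\kappa_{k-1})$ takes the same value at two antipodal points. By (15), no test separates these points consistently if $n=O(\Delta^{k-2})$.

(b) The standardized moments up to order $2k$ are bounded. So, for $m\le k$,
$$\hat\kappa_m/\Delta-\kappa_m(P_\vartheta)=O_P(\Delta^{m/2-1}n^{-1/2})=o_P(1).$$
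By invariance of domain, the cumulant map has an open range and a continuous inverse. ∎

**Proof of Corollary 2.** For the subordinator, $\kappa_m=\Gamma(m-\alpha)\delta\lambda^{\alpha-m}$. Thus $\kappa_1\kappa_3/\kappa_2^2=(2-\alpha)/(1-\alpha)$ and $\kappa_1/\kappa_2=\lambda/(1-\alpha)$, so three cumulants determine the parameters. For the CTS family, use Theorem 1.

With separate indices, $\nu'-\nu$ has at most five sign changes. If seven cumulants agree, (8) with a polynomial of degree at most five gives $\nu'=\nu$. Theorem 5 therefore applies with $k=3,6,7$.

A centered symmetric normal tempered stable law has a Lévy density proportional to
$$|y|^{-1-2\alpha}\int_0^\infty t^{-3/2-\alpha}e^{-1/(2t)-\lambda y^2t}\,dt.$$
It is regular and has all moments. Its odd cumulants vanish. The Borsuk–Ulam theorem in $(\alpha,\delta,\lambda)$ gives two parameter points with the same $\kappa_2$ and $\kappa_4$. Apply (15) with $k=6$. ∎

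**Proof of Proposition 1.** Standardize the law. By (2) and (3), $\ell\to0$, so (14) holds. Since $n^{-1/2}$ is of order $\gamma^2$,
$$\hat\kappa_2\xrightarrow{P}1,\qquad\hat\kappa_4/\gamma\xrightarrow{P}1,\qquad\hat\kappa_3,\hat\kappa_5=O_P(\gamma^2),\qquad\hat\kappa_6/\gamma^2\xrightarrow{\mathcal L}\mathcal N\big(R(s),720/\tau\big).$$

Fix $s_0\in(0,2)$, and compute $S$ and $K$ from $\hat\kappa$. With probability tending to one, $[s_0,2)\subset S$. Moreover, $K/\gamma^2\to R$ uniformly on this interval, in probability.

By Theorem 1, $K$ is decreasing on all of $S$. Hence, for any $\zeta>0$ and outside an event of vanishing probability:

- there is no solution if $\hat\kappa_6/\gamma^2<R(2)-\zeta$;
- there is a solution if $R(2)+\zeta<\hat\kappa_6/\gamma^2<R(s_0)-\zeta$.

Let $\zeta$ and $s_0$ tend to zero. Since $R(2)=10/3$ and $R(s_0)\to\infty$, the claim follows. ∎
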